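\documentclass[10pt,a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\du}{\mathfrak{d}}
\newcommand{\ku}{\mathfrak{k}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathrm{id}}
\newcommand{\vol}{\mathrm{vol}}
\DeclareMathOperator{\curl}{curl}

\title[Current driven Hall MHD flow]{Exact controllability and finite time stabilization of current driven Hall MHD flow on coadjoint orbits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

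\begin{abstract}
An external current cannot move ideal incompressible Hall magnetohydrodynamic flow off its coadjoint orbit. On a closed three-manifold, with $B=\curl A\not\equiv0$ and currents allowed everywhere, this is shown to be the only constraint: every smooth state can be steered exactly, in any time, to every state on its orbit. If the zeros of $B$ are nondegenerate, then small displacements are achieved by small currents. Every equilibrium with such a field can therefore be stabilized on its orbit, in finite time, by a sampled feedback. The magnetostatic and double Beltrami equilibria among them can also be made Lyapunov stable in the full phase space.
\end{abstract}

\maketitle

\section{Introduction}

Two bodies of work meet in the control of a magnetized ideal fluid. One is geometric feedback design, where controlled Lagrangians \cite{BLM01,H21} and double bracket dissipation \cite{BKMR96} are combined with the energy-Casimir method. The other is the controllability theory of the Euler equations, which goes back to \cite{C96,G00}.

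Hochgerner \cite[Section~4]{H23} brought the first of these to Hall magnetohydrodynamics (MHD). He derived the equations of a three-dimensional plasma driven by an external current $J$, and posed the problem of stabilizing a given equilibrium by feedback. He obtained Lyapunov stability for a planar shear flow. Three questions remain after that work. The stabilizing force is not required to be a Lorentz force $-J\times B$, so it is not known what a current can do. Convergence to an equilibrium is not obtained. Finally, no three-dimensional equilibrium is stabilized, and there is a structural difficulty here: already for the Euler equations, the second variation of the energy on a coadjoint orbit is in general indefinite in three dimensions \cite{R91,SV93}.

Insisting on a Lorentz force is a severe restriction. Whatever the current, the magnetic field stays frozen into the electron fluid and the canonical vorticity stays frozen into the ion fluid. Every invariant of these two fields under volume preserving isotopies is conserved. The state is thus confined to a coadjoint orbit, and the question is what can be achieved on that orbit.

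This question is answered below for smooth flows on a closed three-manifold, with $B=\curl A$ and with currents that may be supported everywhere.
\begin{enumerate}
\item
If $B\not\equiv0$, then the set reachable in any time $T>0$ is the entire orbit (Theorem~\ref{thm:global}). More precisely, the final positions of all ions and of all electrons can be prescribed exactly, as two arbitrary volume preserving diffeomorphisms isotopic to the identity through such maps.
\item
Suppose that $B$ has only nondegenerate zeros, or none. This is an open and dense condition. Then a change of size $\delta$ in the initial state and in the final positions is accommodated by a change $O(\delta^{1/2})$ of the solution and $O(\delta^{1/2-\gamma})$ of the current, for any $0<\gamma<1/2$ and with a fixed loss of derivatives (Theorem~\ref{thm:local}). The exponent $1/2$ is optimal in general.
\item
Every equilibrium whose magnetic field has only nondegenerate zeros is stabilized on its orbit by a sampled feedback current (Theorem~\ref{thm:stab}). The closed loop is stable with respect to small displacements, and every state on the orbit arrives at the equilibrium after one sampling period. No symmetry, smallness or spectral assumption is made.
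\item
If such an equilibrium is magnetostatic or of double Beltrami type, then a sampled feedback current makes it Lyapunov stable in the full phase space (Theorem~\ref{thm:full}).
\end{enumerate}

The main idea is to take the displacement of the ions relative to the electrons as the control. The conserved momenta then reduce the system to an ordinary differential equation on the diffeomorphism group, with an input that ranges over a coadjoint orbit. In three dimensions such an orbit contains many straight lines, along which a differential rotation winds up the field. This is the $\omega$-effect of dynamo theory \cite{M78}. We use the lines to show that the orbit has a dense convex hull and that, for nondegenerate zeros, it bends in every direction to second order. Thus the kind of indefiniteness which obstructs the energy-Casimir method becomes the source of controllability. An elliptic operator turns the resulting approximate statements into exact ones.

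Exact controllability of ideal MHD without the Hall term is studied in \cite{RW21,KNV21,R23,KO24}. Approximate controllability by an additive force in the induction equation is proved in \cite{DRX26}. The controls in these works are localized or very degenerate, but they can change the topology of the magnetic field. For the approximate control of particle positions in three dimensions see \cite{GH12,N14,AK26}, and for exact controllability on the full diffeomorphism group see \cite{AC09}. We are not aware of an earlier exact controllability theorem for ideal Hall MHD.

Several tools used here are classical. These are the Lagrangian framework of \cite{EM70}, relaxation and second order openness arguments \cite{AS04}, power series expansion of the end point map \cite{C07}, and the passage from controllability to sampled feedback \cite{CLSS97}. Walls, localized currents and magnetic fields with nonzero net flux are not treated.

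\section{Current driven Hall MHD flow}\label{sec:system}

\subsection{Control problem}
Let $M$ be a closed, connected, oriented Riemannian three-manifold. All objects are smooth unless a Sobolev class is named. Let $\du$ be the space of divergence free vector fields and $\PP$ the Leray projection. Let $\D$ be the group of end points of volume preserving isotopies which start at the identity. The flow of $Y\in\du$ is written $\exp(tY)$.

The state consists of the ion velocity $u\in\du$ and the magnetic potential $A\in\du$, and the control is a time dependent current $J\in\du$. With $B=\curl A$ and a fixed charge $e>0$, the equations derived in \cite[Section~4.1]{H23} are
\begin{equation}\label{e:hall}
\begin{aligned}
\dot u&=\PP\big(-\nabla_uu+(\curl B-J)\times B\big),\\
\dot A&=\PP\big((u-e^{-1}\curl B+e^{-1}J)\times B\big).
\end{aligned}
\end{equation}
An \emph{equilibrium} is a stationary solution $(u_e,A_e)$ with $J=0$. The relative velocity $w$, the electron velocity $v$ and the canonical vorticity $\Omega$ are
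\begin{equation}\label{e:wv}
w=e^{-1}(\curl B-J),\qquad v=u-w,\qquad \Omega=\curl u+eB.
\end{equation}
The flows of $u$ and $v$, starting at the identity, are denoted by $\phi_t$ and $\psi_t$.

\subsection{Conserved momenta}
Let $\du^*=\Omega^1(M)/dC^\infty(M)$, and let $\mu_0:\du\to\du^*$ be the isomorphism $X\mapsto[X^\flat]$. For $\beta\in\du^*$ define $b=\curl\beta$ by $i_b\vol=d\beta$. The coadjoint action of $Y\in\du$ is the Lie derivative, and
\begin{equation}\label{e:lie}
\LL_Y\beta=[i_Yd\beta]=\mu_0\PP(b\times Y),\qquad
\curl\LL_Y\beta=[Y,b],\qquad \LL_b\beta=0.
\end{equation}
Here $[Y,b]$ is the usual bracket of vector fields. Write $\OO(\beta)=\{\eta^*\beta:\eta\in\D\}$. The Lie-Poisson variables of Hall MHD \cite{Holm87,H23} are
\[
\nu=\mu_0(u+eA),\qquad \alpha=-e\mu_0A,
\]
and the \emph{orbit} of the state $(u,A)$ is $\OO(\nu)\times\OO(\alpha)$.

\begin{proposition}\label{prop:red}
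Fix an initial state $(\nu_0,\alpha_0)$.
\begin{enumerate}[\upshape(1)]
\item
Every solution of \eqref{e:hall} satisfies $\nu_t=\phi_{t*}\nu_0$ and $\alpha_t=\psi_{t*}\alpha_0$. With $\kappa_t=\psi_t^{-1}\circ\phi_t$,
\begin{equation}\label{e:red}
\phi_t^*\,\mu_0(\dot\phi_t\circ\phi_t^{-1})=\nu_0+\kappa_t^*\alpha_0.
\end{equation}
\item
Conversely, smooth paths $\phi_t,\kappa_t$ in $\D$ which start at $\id$ and satisfy \eqref{e:red} arise from a solution $(u,A,J)$.
\item
For a prescribed smooth $w$, the system \eqref{e:hall} with $J=\curl B-ew$ has at most one smooth solution.
\end{enumerate}
\end{proposition}

\begin{proof}
The equations read $\dot u=\PP(u\times\curl u+ew\times B)$ and $\dot A=\PP(v\times B)$. By \eqref{e:lie} they are equivalent to
\begin{equation}\label{e:LP}
\dot\nu=-\LL_u\nu,\qquad\dot\alpha=-\LL_v\alpha,\qquad\mu_0u=\nu+\alpha.
\end{equation}
This gives (1). For (2) put $\psi=\phi\circ\kappa^{-1}$, let $u,v$ be the velocities of $\phi,\psi$, and set $\nu=\phi_*\nu_0$, $\alpha=\psi_*\alpha_0$ and $J=\curl B-e(u-v)$. Then \eqref{e:LP} holds.

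For (3) consider two solutions and $a=\mu_0^{-1}(\nu-\nu')$. Then
\[
\dot a=-\PP\big(\nabla_ua+(\nabla u)^{\top}a+\Omega'\times(u-u')\big),
\]
and $\alpha-\alpha'$ obeys a similar equation. Since $v-v'=u-u'=\mu_0^{-1}(\nu-\nu'+\alpha-\alpha')$, Gronwall's inequality in $L^2$ applies.
\end{proof}

Thus $\kappa_t$ can serve as the control. The free system may be ill-posed \cite{JO22}, but it will never have to be solved.

\subsection{The reduced equation as an ordinary differential equation}
Fix an integer $s\ge3$ and an isometric embedding $M\subset\R^N$, which is also used to measure distances between maps. We need the following facts from \cite{EM70}. The volume preserving $H^s$ diffeomorphisms form a group $\D^s$, which is a smooth Hilbert submanifold of $H^s(M,\R^N)$. Its tangent vectors at $\phi$ are the maps $X\circ\phi$ with $X$ divergence free and of class $H^s$. Composition on the left with a smooth map is a smooth operation, also jointly in any parameters on which that map depends smoothly.

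Let $\HH$ be the completion of $\du^*$ in the norm $\|m\|=\|\mu_0^{-1}m\|_{H^s}$. By the Hodge decomposition, $\HH$ is the space of one-forms $m$ with $m,dm\in H^{s-1}$, modulo $dH^s$, and
\[
\|[m]\|\le C\big(\|m\|_{H^{s-1}}+\|dm\|_{H^{s-1}}\big).
\]
Hence pullback by an element of $\D^s$ is an automorphism of $\HH$. Since $H^{s-1}$ is an algebra, the bilinear map $(f,h)\mapsto[f\,dh]$ is bounded from $H^s\times H^s$ to $\HH$. This has two consequences.

First, $K(\phi)W=\sum_i[W^id\phi^i]$ defines a smooth bundle map $T\D^s\to\HH$. As $K(\phi)(X\circ\phi)=\phi^*\mu_0X$, it is an isomorphism on each fiber. Its inverse $V(\phi):\HH\to T_\phi\D^s$ is therefore smooth in $\phi$.

Second, represent $\beta\in\du^*$ as $\sum_i\beta_i\,dx^i$ with $\beta_i\in C_c^\infty(\R^N)$. Then
\[
P_\beta:\D^s\to\HH,\qquad P_\beta(\kappa)=\kappa^*\beta=\sum_i[(\beta_i\circ\kappa)\,d\kappa^i]
\]
is smooth. On bounded sets,
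\begin{equation}\label{e:Pbound}
\|P_\beta\|+\|DP_\beta\|\le C\|\mu_0^{-1}\beta\|_{C^{s+1}}.
\end{equation}
So \eqref{e:red} is an ordinary differential equation on $\D^s$ which depends smoothly on the control:
\begin{equation}\label{e:ode}
\dot\phi=V(\phi)\,m(t),\qquad m(t)=\nu_0+\kappa_t^*\alpha_0 .
\end{equation}

Let $E_\theta(y)$ be the value at time one of the solution of $\dot\chi=V(\chi)y$, $\chi_0=\theta$, and let $R^\theta_\beta=DP_\beta(\theta)V(\theta):\HH\to\HH$. Both are smooth in their arguments. The index $\theta$ is omitted when $\theta=\id$. Since $DE(0)=\mu_0^{-1}$, the map $E$ is a diffeomorphism from a ball around $0\in\HH$ onto a neighborhood of $\id$. We only use $E$ on this ball. For $\theta\in\D$ the definitions give
\begin{equation}\label{e:equiv}
V(\phi\circ\theta)\theta^*m=(V(\phi)m)\circ\theta,\qquad
E_\theta(\theta^*y)=E(y)\circ\theta,\qquad
R_\beta^\theta\theta^*=\theta^*R_\beta.
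\end{equation}

Finally, let $\bar\phi_t$, $0\le t\le T$, be a smooth path in $\D$ with $\bar\phi_0=\id$, and put $\bar m=K(\bar\phi)\partial_t\bar\phi$. Write $\phi=\bar\phi_t\circ E(\tilde x)$. Then write $\tilde x=\Phi(t)x$, where $\Phi$ is the fundamental solution of the equation for $\tilde x$, linearized at $\tilde x=0$ with $m=\bar m$. The equation $\dot\phi=V(\phi)m$ becomes
\begin{equation}\label{e:chart}
\dot x=f(t,x)+g(t,x)\,z,\qquad z=m-\bar m,
\end{equation}
where $f(t,0)=0$, $D_xf(t,0)=0$ and $g(0,0)=1$. The maps $f$ and $g$ are smooth. By compactness of $[0,T]$, any fixed finite number of their derivatives is bounded for $x$ in a small ball.

\subsection{Smoothness of controls}
The implicit function theorem will produce controls in $\HH$. The next lemma, a variant of the equivariance argument of \cite{EM70}, shows that they are smooth.

\begin{lemma}\label{lem:reg}
The following hold.
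\begin{enumerate}[\upshape(1)]
\item
Let $m(t)$ be a smooth path in $\du^*$. A solution of $\dot\phi=V(\phi)m$ which lies in $\D$ at one time is a smooth path in $\D$. Moreover, $E$ maps smooth paths in $\du^*$ to smooth paths in $\D$.
\item
If $E(y_0)\in\D$, then $y_0\in\du^*$.
\item
Let $\hat\kappa_t\in\D$, $\ell_t\in\du^*$ and $h_j(t)\in\R$ be smooth paths, and let $\beta_0,\dots,\beta_n\in\du^*$. Let $F(y)$ be the end point of the solution of \eqref{e:ode} with a given initial value $\phi_0\in\D$ and with
\[
\kappa_t=\hat\kappa_t\circ E\Big(\ell_t-\sum_jh_j(t)R_{\beta_j}y\Big).
\]
If $F(y_0)\in\D$ and $DF(y_0)$ is invertible, then $y_0\in\du^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $X_1,\dots,X_l\in\du$ which span every tangent space, and put $\theta_a=\exp(a_1X_1)\circ\dots\circ\exp(a_lX_l)$. For each $p\in M$ the map $a\mapsto\theta_a(p)$ is a submersion at $a=0$.

(1) Say $\phi_0\in\D$. By \eqref{e:equiv}, $\phi_t\circ\theta_a$ is the solution with data $\phi_0\circ\theta_a$ and $\theta_a^*m$. These data depend smoothly on $a$, so $(t,a)\mapsto\phi_t\circ\theta_a\in\D^s$ is smooth. Evaluation at $p$ and the submersion property show that $\phi$ is smooth in time and space. Further parameters can be carried along, which gives the claim about $E$.

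(3) Define $F(a,y)$ by replacing $\phi_0,\nu_0,\ell_t,E,R_{\beta_j}$ with
\[
\phi_0\circ\theta_a,\quad\theta_a^*\nu_0,\quad\theta_a^*\ell_t,\quad E_{\theta_a},\quad R^{\theta_a}_{\beta_j}.
\]
This map is smooth near $(0,y_0)$, and \eqref{e:equiv} yields $F(a,\theta_a^*y_0)=F(y_0)\circ\theta_a$. The right hand side is smooth in $a$ because $F(y_0)\in\D$. The map $a\mapsto\theta_a^*y_0\in\HH$ is continuous, so the implicit function theorem shows that it is smooth near $0$. Thus $a\mapsto\theta_a^*dy_0$ is smooth with values in $H^{s-1}\subset C^0$. Evaluating at $p$ as before, $dy_0$ is smooth. By elliptic regularity, so is the coclosed representative of $y_0$.

(2) Apply the same argument to $F(a,y)=E_{\theta_a}(y)$.
\end{proof}

\section{Convexity properties of coadjoint orbits}\label{sec:orbits}

\subsection{Complete families}
We let $R_\beta$ act also on vector fields by means of $\mu_0$. By \eqref{e:lie},
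\[
R_\beta X=\PP(b\times X),\qquad b=\curl\beta.
\]
This operator has order zero and is skew-adjoint in $L^2$ on divergence free fields. The dual of $\HH$ is the space of divergence free fields of class $H^{-s}$. For such a field $X$,
\begin{equation}\label{e:ann}
\langle\LL_Y\beta,X\rangle=0\ \text{ for all }Y\in\du
\iff R_\beta X=0
\implies [b,X]=0.
\end{equation}
The last step follows by taking the curl. Call a finite family $(\beta_j)$ in $\du^*$ \emph{complete} if
\[
\Lambda=-\sum_jR_{\beta_j}^2
\]
is invertible on the divergence free fields of every Sobolev class.

\begin{lemma}\label{lem:complete}
Suppose that the fields $b_j=\curl\beta_j$ span every tangent space, and that each smooth field commuting with all $b_j$ has a zero. Then $(\beta_j)$ is complete.
\end{lemma}

\begin{proof}
The principal symbol of $\PP$ at a unit covector $\xi$ is the orthogonal projection onto $\xi^\perp$. On this plane the symbol of $R_{\beta_j}$ is $a\mapsto\langle b_j,\xi\rangle\,\xi\times a$, so that of $\Lambda$ is $\sum_j\langle b_j,\xi\rangle^2>0$. Hence $\Lambda\PP+1-\PP$ is an elliptic, formally self-adjoint pseudodifferential operator of order zero which commutes with $\PP$. It has index zero and a smooth kernel.

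An element $X$ of the kernel is divergence free and satisfies $\sum_j\|R_{\beta_j}X\|_{L^2}^2=0$. So it commutes with all $b_j$. Its zero set is closed, nonempty and invariant under the flows of the $b_j$. By the spanning condition this set is also open, and $X=0$.
\end{proof}

\subsection{Straight lines in an orbit}
Call $Y\in\du$ a \emph{ruling} of $\alpha\in\du^*$ if $\LL_Y^2\alpha=0$. In that case
\begin{equation}\label{e:line}
\exp(\sigma Y)^*\alpha=\alpha+\sigma\LL_Y\alpha\qquad\text{for all }\sigma\in\R.
\end{equation}

\begin{lemma}\label{lem:ruling}
Let $b=\curl\alpha$ and $b(p)\ne0$. There are rulings $Y_1,\dots,Y_4$ of $\alpha$ and a neighborhood $U$ of $p$ with two properties. The five fields $b$ and $[Y_j,b]$ span $TM$ over $U$, and every distributional vector field which commutes with them vanishes on $U$.
\end{lemma}

\begin{proof}
Take a flow box around $p$ in which $b=\partial_3$. The closed form $d\alpha=i_b\vol$ descends to an area form on a transversal. So we can choose coordinates centered at $p$ with
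\[
d\alpha=dx^1\wedge dx^2,\qquad\vol=dx^1\wedge dx^2\wedge dx^3 .
\]
For $c\in\R^2$ near $0$ let $\varrho_c$ be the distance to the vertical line through $c$, and let $\Theta_c=(x^1-c^1)\partial_2-(x^2-c^2)\partial_1$ generate the rotations about it. Let $f(\varrho_c^2,x^3)$ be compactly supported in the box and put $Y=f\Theta_c\in\du$. The form $i_Yd\alpha=-f\varrho_c\,d\varrho_c$ is invariant under $Y$, because $\varrho_c$ and $x^3$ are. Thus $Y$ is a ruling, and $[Y,b]=-(\partial_3f)\Theta_c$.

Choose three non-collinear centers close to $0$, one of them $0$ itself. For each of them take $f=-x^3$ on a common small ball $U$ around $p$. For $Y_4$ take $c=0$ and $f=-(x^3)^2/2$ on $U$. On $U$, the linear combinations of the five fields with constant coefficients include
\[
\partial_1,\quad\partial_2,\quad\partial_3,\quad\Theta_0,\quad x^3\Theta_0 .
\]
A distributional field commuting with the first three is constant. The fourth forces it to be a multiple of $\partial_3$, and the fifth forces it to vanish.
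\end{proof}

\begin{proposition}\label{prop:hull}
Let $\alpha\in\du^*$ and $\curl\alpha\not\equiv0$.
\begin{enumerate}[\upshape(1)]
\item The orbit $\OO(\alpha)$ contains a complete family.
\item The convex hull of $\OO(\alpha)$ is dense in $\HH$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Take $U$ and $Y_j$ from Lemma~\ref{lem:ruling}. Since $\D$ acts transitively on $M$, finitely many sets $\eta_i^{-1}(U)$ with $\eta_i\in\D$ cover $M$. By \eqref{e:line}, the elements $\eta_i^*\alpha$ and $\eta_i^*(\alpha+\LL_{Y_j}\alpha)$ lie in $\OO(\alpha)$. Lemma~\ref{lem:complete} applies to them.

(2) Otherwise some nonzero $X\in\HH^*$ is bounded above on $\OO(\alpha)$. Put $\beta=\LL_{Y_1}\alpha$, so that $\curl\beta\not\equiv0$. The orbit $\OO(\alpha)$ contains each of the lines $\eta^*\alpha+\R\,\eta^*\beta$ with $\eta\in\D$. Hence $X$ vanishes on $\OO(\beta)$. Differentiation along this orbit and \eqref{e:ann} give $R_{\beta'}X=0$ for every $\beta'\in\OO(\beta)$. Now (1), applied to $\beta$, shows that $X=0$.
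\end{proof}

\begin{remark}[Planar flow]
Part (2) has no planar counterpart. There the curl is a scalar function which is only rearranged along the orbit, so its supremum norm is bounded on the convex hull.
\end{remark}

\subsection{The second order cone}
Small controls only see the orbit near $\alpha$. What matters for them is the convex cone
\[
\mathcal C(\alpha)=\Big\{\LL_{Y_0}\alpha+\tfrac12\sum_{j=1}^n\LL_{Y_j}^2\alpha\ :\ n\ge0,\ Y_0,\dots,Y_n\in\du\Big\}.
\]
A zero $p$ of $b=\curl\alpha$ is \emph{nondegenerate} if $Db(p)$ is invertible. Having only such zeros is invariant under $\D$, and by transversality it is an open and dense condition on $\alpha$. At such a zero $Db(p)$ has no eigenvalue on the imaginary axis. Indeed, its trace is zero, so a pair of imaginary eigenvalues would force the third eigenvalue to vanish.

\begin{proposition}\label{prop:cone}
Suppose that $b=\curl\alpha$ has only nondegenerate zeros.
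\begin{enumerate}[\upshape(1)]
\item
Let $\ku\subset\du$ be a subspace which contains all rulings of $\alpha$, and whose values $\ku(p)$ fill $T_pM$ at each zero $p$ of $b$. Then there are $Y_1,\dots,Y_n\in\ku$ such that the family $\alpha,\LL_{Y_1}\alpha,\dots,\LL_{Y_n}\alpha$ is complete.
\item
The cone $\mathcal C(\alpha)$ is dense in $\HH$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) At a zero $p$ we have $[Y,b](p)=Db(p)Y(p)$. Hence three fields $[Y,b]$ with $Y\in\ku$ span $TM$ near $p$. Near all other points use Lemma~\ref{lem:ruling}. Take a finite subcover which includes at least one neighborhood of the second kind, and apply Lemma~\ref{lem:complete}.

(2) Let $X\in\HH^*$ be nonnegative on $\mathcal C(\alpha)$. By the Hahn-Banach theorem it suffices to prove that $X=0$. Since $Y_0$ can change sign, $\langle\LL_Y\alpha,X\rangle=0$ for all $Y$, that is, $R_\alpha X=0$. Because $[\LL_{Y'},\LL_Y]=\LL_{[Y',Y]}$, the form
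\[
q(Y',Y)=\langle\LL_{Y'}\LL_Y\alpha,X\rangle
\]
is symmetric. It is positive semidefinite by the choice of $X$. Let $\ku$ be its kernel. A ruling $Y$ has $q(Y,Y)=0$ and hence lies in $\ku$. By \eqref{e:ann},
\begin{equation}\label{e:kerq}
R_{\LL_Y\alpha}X=0\qquad\text{for all }Y\in\ku .
\end{equation}
Lemma~\ref{lem:ruling} now shows that $X$ is supported in the finite zero set of $b$. So $q$ depends only on jets of finite order at finitely many points, and $\du/\ku$ is finite dimensional.

For any $\beta\in\du^*$, equation \eqref{e:lie} gives $\LL_b\beta=-\LL_{\curl\beta}\alpha$, whence $\langle\LL_b\beta,X\rangle=0$. Together with $\LL_b\alpha=0$ this yields
\[
q([b,Y'],Y)+q(Y',[b,Y])=\langle\LL_b\LL_{Y'}\LL_Y\alpha,X\rangle=0 .
\]
Thus $[b,\cdot\,]$ preserves $\ku$ and is skew for the inner product $q$ on $\du/\ku$. Its spectrum there is imaginary.

Let $p$ be a zero of $b$. Evaluation at $p$ maps $\du$ onto $T_pM$ and intertwines $[b,\cdot\,]$ with $-Db(p)$. The space $T_pM/\ku(p)$ is a quotient of $\du/\ku$, so the induced operator on it has only imaginary eigenvalues. It is also a quotient of $T_pM$, so this operator has no imaginary eigenvalue. Therefore $\ku(p)=T_pM$.

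Part (1) now applies to $\ku$. For the resulting complete family, $R_\alpha X=0$ and \eqref{e:kerq} give $\Lambda X=0$. Hence $X=0$.
\end{proof}

\section{Exact controllability}\label{sec:control}

\subsection{Global controllability}

\begin{theorem}\label{thm:global}
Let $(u_0,A_0)$ be a smooth state with $\curl A_0\not\equiv0$. Let $T>0$ and $\phi^\star,\psi^\star\in\D$. There is a smooth solution $(u,A,J)$ of \eqref{e:hall} on $[0,T]$ with this initial state such that
\[
\phi_T=\phi^\star,\qquad\psi_T=\psi^\star .
\]
For any $k$, the ion flow can be kept arbitrarily close in $C^k$, uniformly in time, to any given smooth path in $\D$ from $\id$ to $\phi^\star$. In particular, the set of states reachable at time $T$ is exactly $\OO(\nu_0)\times\OO(\alpha_0)$.
\end{theorem}

\begin{proof}
Take $s\ge k+3$. By Proposition~\ref{prop:red} we need a smooth solution of \eqref{e:ode} with $\phi_0=\kappa_0=\id$, $\phi_T=\phi^\star$ and $\kappa_T=(\psi^\star)^{-1}\circ\phi^\star$.

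\emph{Step 1: following a path approximately.}
Let $\bar\phi_t$, $0\le t\le T'$, be any smooth path in $\D$ starting at $\id$, and use the coordinates \eqref{e:chart}. Given $\varsigma>0$, Proposition~\ref{prop:hull}(2) provides a step function $\hat m$ with $\sup_t\|\hat m-\bar m\|\le\varsigma$ whose values are finite convex combinations
\[
\nu_0+\sum_ip_i\,\eta_i^*\alpha_0,\qquad\eta_i\in\D .
\]
Fix a smooth path from $\id$ to each of the finitely many $\eta_i$ which occur. On each step, let $\kappa_t$ visit the $\eta_i$ in rapid cyclic order, resting at $\eta_i$ for a time proportional to $p_i$. Let it travel between them along the fixed paths, in a very short total time. We can take $\kappa_t$ smooth and equal to $\id$ near $0$ and $T'$.

Then $m-\hat m$ is bounded by a constant $C_0$ which does not depend on the speed of switching, while $Z(t)=\int_0^t(m-\hat m)$ can be made as small as we wish, uniformly in $t$. Insert $z=(\hat m-\bar m)+\dot Z$ into \eqref{e:chart} and integrate the term $g(t,x(t))\dot Z$ by parts. As long as $x$ stays in the coordinate ball,
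\[
\|x(t)\|\le C\varsigma+C(1+C_0)\sup\|Z\|+C\int_0^t\|x\|,
\]
with $C$ independent of $\varsigma\le1$ and $C_0$. Choose first $\varsigma$ and then $\sup\|Z\|$ small. By Gronwall's inequality the solution exists on $[0,T']$ and is as close to $\bar\phi$ in $\D^s$ as desired. It is smooth by Lemma~\ref{lem:reg}(1).

\emph{Step 2: hitting the target exactly.}
Let $\beta_j=\zeta_j^*\alpha_0$, with $\zeta_j\in\D$, be a complete family as in Proposition~\ref{prop:hull}(1). Choose a smooth path $\hat\kappa_\sigma$, $0\le\sigma\le1$, which equals $\id$ near $0$, ends at $(\psi^\star)^{-1}\circ\phi^\star$, and equals $\zeta_j$ on disjoint intervals $I_j\subset(0,1)$. Take $c_j\in C_c^\infty(I_j)$ with integral one. For small $y\in\HH$ put
\[
\kappa_\sigma(y)=\hat\kappa_\sigma\circ E\Big(-\sum_jc_j(\sigma)R_{\beta_j}y\Big).
\]
The derivative of $y\mapsto\int_0^1\kappa_\sigma(y)^*\alpha_0\,d\sigma$ at $y=0$ is $\Lambda$.

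Apply this control at the times $t=T-\tau+\tau\sigma$. Equation \eqref{e:ode} becomes
\[
\partial_\sigma\phi=\tau V(\phi)\big(\nu_0+\kappa_\sigma(y)^*\alpha_0\big).
\]
Let $G(\tau,\chi,y)$ be the end point of the solution starting at $\chi$. This map is smooth near $(0,\phi^\star,0)$, and in a chart
\[
D_yG(\tau,\chi,0)=\tau\big(V(\chi)\Lambda+O(\tau)\big).
\]
Solving backwards from $\phi^\star$ with $y=0$ gives $\chi_\tau\in\D$ with $G(\tau,\chi_\tau,0)=\phi^\star$, and $\chi_\tau\to\phi^\star$ as $\tau\to0$. For small $\tau>0$ the operator $D_yG(\tau,\chi_\tau,0)$ is invertible. So for each $\chi$ in some neighborhood of $\chi_\tau$ in $\D^s$ there is a small $y$ with $G(\tau,\chi,y)=\phi^\star$ at which $D_yG$ is invertible. If $\chi\in\D$, then $y$ is smooth by Lemma~\ref{lem:reg}(3).

\emph{Step 3: concatenation.}
Let $\phi^\circ_t$, $0\le t\le T$, be the given path. Put $T'=T-\tau$ and
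\[
\bar\phi_t=\phi^\circ_{tT/T'}\circ E\Big(\frac t{T'}\,E^{-1}\big((\phi^\star)^{-1}\circ\chi_\tau\big)\Big),\qquad0\le t\le T'.
\]
This path is smooth by Lemma~\ref{lem:reg}. It ends at $\chi_\tau$ and is uniformly close to $\phi^\circ_t$ when $\tau$ is small. Follow it by Step~1, closely enough to end in the neighborhood from Step~2, and then apply Step~2. On the last interval $\phi_t$ stays within $O(\tau)$ of $\phi^\star$. Both controls equal $\id$ near $T'$, so the concatenated control and the solution are smooth.

The description of the reachable set follows from Proposition~\ref{prop:red}(1).
\end{proof}

\subsection{Local controllability by small currents}
The currents just constructed may be large even when the target is close. For stabilization they have to be small. This cannot in general be deduced from the linearized system (Remark~\ref{rem:sharp}). We therefore use oscillations whose first order effect is negligible and whose second order effect is a local diffeomorphism.

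\begin{theorem}\label{thm:local}
Let $(\bar u,\bar A,\bar J)$ be a smooth solution of \eqref{e:hall} on $[0,T]$ with flows $\bar\phi_t,\bar\psi_t$. Suppose that $\curl\bar A(0)$ has only nondegenerate zeros. Let $k\ge1$, $r=k+6$ and $0<\gamma<1/2$. There are $\delta_0,C>0$ with the following property. If a smooth state $(u_0,A_0)$ and $\phi^\star,\psi^\star\in\D$ satisfy
\[
\delta:=\|u_0-\bar u(0)\|_{C^r}+\|A_0-\bar A(0)\|_{C^r}
+\|\phi^\star-\bar\phi_T\|_{C^r}+\|\psi^\star-\bar\psi_T\|_{C^r}\le\delta_0,
\]
then there is a smooth solution starting at $(u_0,A_0)$ with $\phi_T=\phi^\star$, $\psi_T=\psi^\star$ and, for all $t\in[0,T]$,
\begin{equation}\label{e:cost}
\|u-\bar u\|_{C^k}+\|A-\bar A\|_{C^k}\le C\delta^{1/2},\qquad
\|J-\bar J\|_{C^k}\le C\delta^{1/2-\gamma}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $\delta>0$. Put $s=k+5$, $\alpha=-e\mu_0\bar A(0)$ and $\bar\kappa_t=\bar\psi_t^{-1}\circ\bar\phi_t$. Use the coordinates \eqref{e:chart} around $\bar\phi$ and write $S(t)=g(t,0)$. The coordinate $x^\star$ of $\phi^\star$ at time $T$ is $O(\delta)$. So is
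\[
\ell=E^{-1}\big(\bar\kappa_T^{-1}\circ(\psi^\star)^{-1}\circ\phi^\star\big),
\]
which is smooth by Lemma~\ref{lem:reg}(2).

\emph{Step 1: the model map.}
By Proposition~\ref{prop:cone}(1) with $\ku=\du$, there are $Y_1,\dots,Y_n$ such that $\beta_0=\alpha$ and $\beta_j=\LL_{Y_j}\alpha$ form a complete family. For $y\in\HH$ put $y_j=-R_{\beta_j}y$, $0\le j\le n$. Let $Q_t$ be the quadratic term in the Taylor expansion of $x\mapsto E(x)^*\bar\kappa_t^*\alpha$ at $0$, and define
\[
\Gamma(y)=\Lambda y+\sum_{j=1}^nQ_0(y_j).
\]
Choose $\rho>0$ such that $\|\Lambda^{-1}D\Gamma-1\|\le1/4$ on the ball $\|y\|\le\rho$. From now on, \emph{all estimates for functions of $y$ are meant in the $C^1$ norm on this ball}. There is $\varsigma>0$ with the following property:
\begin{equation}\label{e:robust}
\|F-\Gamma\|_{C^1}\le3\varsigma\ \Longrightarrow\ F\text{ has a zero at which }DF\text{ is invertible}.
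\end{equation}
Indeed, for small $\varsigma$ the map $y\mapsto y-\Lambda^{-1}F(y)$ sends the ball into itself, and its derivative has norm at most $1/2$.

By Proposition~\ref{prop:cone}(2) there are further fields $Y_0$ and $Y_{n+1},\dots,Y_{n'}$ such that
\begin{equation}\label{e:drift}
\varpi:=\LL_{Y_0}\alpha+\tfrac12\sum_{j=1}^{n'}\LL_{Y_j}^2\alpha
\qquad\text{satisfies}\qquad\|\varpi\|\le\varsigma .
\end{equation}
Put $y_j=0$ for $j>n$.

\emph{Step 2: the control.}
Let $0<\tau<T$. Take smooth nonnegative functions $c_0,\dots,c_{n'}$ with disjoint compact supports in $(0,\tau)$, such that $\int c_0=1$ and $\int c_j^2=2$ for $j\ge1$. For a small $\eps$ with $\eps^2\ge\delta$ set
\[
\lambda=\eps^{-2\gamma},\qquad h_0=\eps^2c_0,\qquad h_j=\eps c_j\sin\lambda t\quad(j\ge1),
\]
and
\begin{equation}\label{e:ansatz}
\kappa_t(y)=\exp\Big(\sum_{j=0}^{n'}h_j(t)Y_j\Big)\circ\bar\kappa_t\circ
E\Big(\frac tT\,\ell+\sum_{j=0}^{n}h_j(t)y_j\Big).
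\end{equation}
Then $\kappa_0=\id$ and $\kappa_T=(\psi^\star)^{-1}\circ\phi^\star$. It remains to choose $y$ so that $x(T)=x^\star$.

Taylor's formula gives
\[
\big(\exp(hY_j)\circ\bar\kappa_t\circ E(hy_j)\big)^*\alpha
=\bar\kappa_t^*\alpha+h\,p_j(t,y)+h^2q_j(t,y)+O(|h|^3),
\]
where
\begin{align*}
p_j(t,y)&=\bar\kappa_t^*\LL_{Y_j}\alpha+R_{\bar\kappa_t^*\alpha}\,y_j,\\
q_j(t,y)&=\tfrac12\bar\kappa_t^*\LL_{Y_j}^2\alpha+R_{\bar\kappa_t^*\LL_{Y_j}\alpha}\,y_j+Q_t(y_j).
\end{align*}
These are polynomials in $y$ whose coefficients are smooth in $t$. At $t=0$ they satisfy
\[
p_0(0,y)+\sum_{j\ge1}q_j(0,y)=\varpi+\Gamma(y).
\]
The measures $c_0\,dt$ and $\frac12c_j^2\,dt$ are probability measures on $(0,\tau)$, and $S(0)=1$. Hence
\[
F_\tau(y):=\int_0^TS(t)\Big(c_0p_0+\tfrac12\sum_{j\ge1}c_j^2q_j\Big)dt=\varpi+\Gamma(y)+O(\tau).
\]
Using \eqref{e:drift}, fix $\tau$ and the $c_j$ so that $\|F_\tau-\Gamma\|_{C^1}\le2\varsigma$. The constants below may depend on these choices, but not on $\eps$, $\delta$ or the perturbed data.

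\emph{Step 3: averaging.}
At each time at most one $h_j$ is nonzero. The term $\ell$ changes $m$ by $O(\delta)$. By \eqref{e:Pbound}, so does the perturbation of the initial state. Therefore
\begin{equation}\label{e:z}
z=\eps\sin\lambda t\sum_{j\ge1}c_jp_j
+\eps^2\Big(c_0p_0+\sin^2\lambda t\sum_{j\ge1}c_j^2q_j\Big)+O(\eps^3+\delta).
\end{equation}
In particular $z=O(\eps)$. Since $\delta\le\eps^2\le\eps/\lambda$, one integration by parts gives $\int_0^tSz=O(\eps/\lambda)$, uniformly in $t$.

Write \eqref{e:chart} as $\dot x=Sz+\mathcal N$, with $x(0)=0$. As long as $x$ is in the coordinate ball, we have pointwise in $y$
\begin{align*}
\|\mathcal N\|&\le C(\|x\|+\|z\|)\|x\|,\\
\|D_y\mathcal N\|&\le C(\|x\|+\|z\|)\|D_yx\|+C\|x\|\,\|D_yz\|.
\end{align*}
Apply Gronwall's inequality first to $x$ and then to $D_yx$. For small $\eps$ the solution exists on $[0,T]$ and $x=O(\eps/\lambda)$. It follows that $\mathcal N=O(\eps^2/\lambda)$.

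Now integrate $Sz$ over all of $[0,T]$. Since the $c_j$ have compact support, repeated integration by parts shows that the first term in \eqref{e:z} contributes $O(\eps\lambda^{-l})$ for every $l$. This is $O(\eps^2/\lambda)$ once $l\ge1+1/(2\gamma)$. Replacing $\sin^2\lambda t$ by $1/2$ also costs $O(\eps^2/\lambda)$. Thus
\[
\eps^{-2}\big(x(T)-x^\star\big)=F_\tau(y)+O\big(\lambda^{-1}+\delta\eps^{-2}\big).
\]
Set $\eps=C_1\delta^{1/2}$. Choose first $C_1\ge1$ large and then $\delta_0$ small, so that the error is at most $\varsigma$. By \eqref{e:robust} there is $y$ with $\phi_T=\phi^\star$ at which the end point map has an invertible derivative. By Lemma~\ref{lem:reg}, $y$, $\kappa$ and $\phi$ are smooth. Proposition~\ref{prop:red}(2) turns them into a solution of \eqref{e:hall} with $\psi_T=\psi^\star$.

\emph{Step 4: the estimates.}
Equations \eqref{e:ansatz} and \eqref{e:ode} give, in $H^s\subset C^{k+3}$,
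\[
\|\kappa-\bar\kappa\|+\|\phi-\bar\phi\|+\|\partial_t(\phi-\bar\phi)\|\le C\eps,
\qquad\|\partial_t(\kappa-\bar\kappa)\|\le C\eps\lambda .
\]
The reference maps are smooth, so the chain rule gives $\psi-\bar\psi=O(\eps)$ in $C^{k+3}$. It also gives $u-\bar u=O(\eps)$ and $v-\bar v=O(\eps\lambda)$ in $C^k$. Now $B=\psi_*B_0$ and $A=\PP(\psi_*A_0^\flat)^\sharp$, and $\PP$ is bounded from $C^{k+2}$ to $C^{k+1}$. Hence $B-\bar B$ and $A-\bar A$ are $O(\eps)$ in $C^{k+1}$. Finally $J=\curl B-e(u-v)$ and $\eps\lambda=\eps^{1-2\gamma}$, which proves \eqref{e:cost}.
\end{proof}

\begin{remark}[The exponent $1/2$]\label{rem:sharp}
On the flat torus take the equilibrium $u_e=0$, $A_e=B_e=(\sin x^3,\cos x^3,0)$, and consider controlled solutions which start there. Helicity is constant on orbits and $\nu_0=-\alpha_0$, so $\nu$ and $\alpha$ have the same helicity at all times. This means that
\[
\int u\cdot\curl u+2e\int u\cdot B=0 .
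\]
Suppose that $\Delta=\sup_t(\|u\|_{C^1}+\|A-A_e\|_{C^1})$ is small. Then $\int u\cdot B_e=O(\Delta^2)$. Since $\phi_T-\id=\int_0^Tu\,dt+O(\Delta^2)$, we get $\int(\phi_T-\id)\cdot B_e=O(\Delta^2)$. Reaching $\phi^\star=\exp(\delta B_e)$ therefore requires $\Delta\ge c\,\delta^{1/2}$. So the first exponent in \eqref{e:cost} cannot be improved.
\end{remark}

\begin{remark}[The zeros of $B$]
The hypothesis of Theorem~\ref{thm:local} cannot be replaced by $\bar B\not\equiv0$. On the flat torus let $\bar B$ vanish on a ball, and take the stationary solution $\bar u=0$, $\bar J=\curl\bar B$. For a solution with the same initial state which obeys \eqref{e:cost}, both $u$ and $v$ are small. Hence $B$ and $\Omega$ vanish on a smaller ball throughout $[0,T]$. There $u$ is harmonic, so $\phi_T$ is real analytic near the center and cannot be prescribed freely.
\end{remark}

\section{Feedback stabilization}\label{sec:stab}

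Fix a period $T>0$. A \emph{sampled feedback} assigns to each state $(u,A)$ in its domain a smooth path $w(u,A;t)\in\du$, $0\le t\le T$. The closed-loop current is
\begin{equation}\label{e:fb}
J(t)=\curl B(t)-e\,w\big(u(nT),A(nT);t-nT\big),\qquad nT\le t<(n+1)T.
\end{equation}
Closed-loop solutions are continuous in time and smooth on each sampling interval. They are unique by Proposition~\ref{prop:red}(3). As in \cite{CLSS97}, the assignment is not required to be continuous in the state. Throughout this section $k\ge1$, $r=k+6$ and $0<\gamma<1/2$ are fixed.

\subsection{Finite time stabilization on the orbit}
Let $(u_e,A_e)$ be an equilibrium with $B_e\not\equiv0$. No current makes it asymptotically stable in the full phase space, since the nearby potentials $A_e+\sigma B_e$ have a different magnetic helicity. The natural class of perturbations for convergence is that of the dynamically accessible ones \cite{Mo98}, which lie on the orbit. We measure them by the displacement needed to produce them:
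\[
d(u,A)=\inf\big\{\|\eta-\id\|_{C^{r+2}}+\|\zeta-\id\|_{C^{r+2}}:\ \eta,\zeta\in\D,\ \nu=\eta_*\nu_e,\ \alpha=\zeta_*\alpha_e\big\}.
\]
This quantity vanishes only at the equilibrium.

\begin{theorem}\label{thm:stab}
Let $(u_e,A_e)$ be an equilibrium such that $B_e$ has only nondegenerate zeros. There is a sampled feedback, defined on its whole orbit, with the following properties.
\begin{enumerate}[\upshape(1)]
\item
Every closed-loop solution exists for all $t\ge0$. For $t\ge T$ it satisfies $(u,A)=(u_e,A_e)$ and $J=0$.
\item
If $d=d(u(0),A(0))$ is sufficiently small, then for all $t\ge0$
\[
\|u-u_e\|_{C^k}+\|A-A_e\|_{C^k}\le Cd^{1/2},\qquad\|J\|_{C^k}\le Cd^{1/2-\gamma}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
To the equilibrium assign $w=e^{-1}\curl B_e$. The closed loop then stays there with $J=0$.

For any other state on the orbit choose $\eta,\zeta$ as in the definition of $d$, with total size at most $2d$. Put
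\[
\phi^\star=\exp(Tu_e)\circ\eta^{-1},\qquad\psi^\star=\exp(Tv_e)\circ\zeta^{-1}.
\]
By \eqref{e:LP}, the flows of $u_e$ and $v_e$ preserve $\nu_e$ and $\alpha_e$ respectively. So a solution with $\phi_T=\phi^\star$ and $\psi_T=\psi^\star$ is at the equilibrium at time $T$.

Take the equilibrium as the reference solution in Theorem~\ref{thm:local}. For small $d$ we have $\delta\le Cd$, where one derivative is spent on the push-forward and one on $\PP$. In that case use the solution from Theorem~\ref{thm:local}, and otherwise use the one from Theorem~\ref{thm:global}. Let $w$ be its relative velocity \eqref{e:wv}. By uniqueness the closed loop follows this solution on $[0,T]$, and both claims follow.
\end{proof}

\subsection{Stability in the full phase space}
Theorem~\ref{thm:local} also allows initial states on neighboring orbits. One can then aim at flow maps which return the perturbed state to itself, up to isometries.

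\begin{theorem}\label{thm:full}
Let $(u_e,A_e)$ be an equilibrium such that $B_e$ has only nondegenerate zeros. Suppose that
\[
u_e=a_1\Omega_e+\xi_1
\]
for a constant $a_1$ and a Killing field $\xi_1$. Then there are a steady current $J_e$ with $\PP(J_e\times B_e)=0$ and a sampled feedback with the following property. For every smooth initial state with
\[
\delta=\|u(0)-u_e\|_{C^{r+1}}+\|A(0)-A_e\|_{C^{r+1}}
\]
sufficiently small, the closed-loop solution exists for all $t\ge0$ and satisfies
\[
\|u-u_e\|_{C^k}+\|A-A_e\|_{C^k}\le C\delta^{1/2},\qquad\|J-J_e\|_{C^k}\le C\delta^{1/2-\gamma}.
\]
If also $v_e=a_2B_e+\xi_2$ for a constant $a_2$ and a Killing field $\xi_2$, then one can take $J_e=0$.
\end{theorem}

\begin{proof}
If the last hypothesis is not made, put $a_2=0$ and $\xi_2=0$. In either case let $\bar v=a_2B_e+\xi_2$ and $J_e=e(\bar v-v_e)$. Then $\LL_{\bar v}\alpha_e=\LL_{v_e}\alpha_e=0$. So $\PP(J_e\times B_e)=0$, and $(u_e,A_e,J_e)$ is a stationary solution with electron velocity $\bar v$. It will be the reference solution. By \eqref{e:lie} we have $\LL_{\xi_1}\nu_e=0$ and $\LL_{\xi_2}\alpha_e=0$. In particular $[\xi_1,\Omega_e]=[\xi_2,B_e]=0$.

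Given a nearby state with fields $\Omega$ and $B$, choose the targets
\[
\phi^\star=\exp(T\xi_1)\circ\exp(Ta_1\Omega),\qquad
\psi^\star=\exp(T\xi_2)\circ\exp(Ta_2B).
\]
Their $C^r$ distance to $\exp(Tu_e)$ and $\exp(T\bar v)$ is bounded by a constant times the $C^{r+1}$ distance of the state to the equilibrium. Define $w$ by the solution from Theorem~\ref{thm:local}. Since $\LL_\Omega\nu=0$ and $\LL_B\alpha=0$, one sampling period acts as
\[
(\nu,\alpha)\longmapsto\big(\exp(T\xi_1)_*\nu,\ \exp(T\xi_2)_*\alpha\big).
\]
These isometries fix $\nu_e$ and $\alpha_e$ and commute with $\mu_0$. With norms defined by the Levi-Civita connection, the quantity
\[
\|\mu_0^{-1}(\nu-\nu_e)\|_{C^{r+1}}+\|\mu_0^{-1}(\alpha-\alpha_e)\|_{C^{r+1}}
\]
therefore has the same value at all sampling times. It is comparable to $\delta$. So the construction can be repeated indefinitely, and \eqref{e:cost} holds on every sampling interval with the same constant.
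\end{proof}

\begin{remark}[Examples]
The hypothesis on $u_e$ holds for all magnetostatic equilibria, where $u_e=0$. The hypotheses on both $u_e$ and $v_e$ hold for the double Beltrami states of \cite{MY98}. For instance, the ABC field
\[
W=(\sin x^3+\cos x^2,\ \sin x^1+\cos x^3,\ \sin x^2+\cos x^1)
\]
on the flat torus satisfies $\curl W=W$. At its zeros $\cos^2x^i=1/2$ and $\det DW=2\cos x^1\cos x^2\cos x^3\ne0$. So Theorems~\ref{thm:stab} and~\ref{thm:full} apply, with $J_e=0$, to $u_e=aW$, $A_e=cW$ whenever $c\ne0$ and $a+ec\ne0$.
\end{remark}

\section{Comparison to energy shaping and double bracket techniques}

The feedback of \cite{H23} preserves the orbit of $\nu$ but changes that of $\alpha$, in order to damp the actuated variable. By Proposition~\ref{prop:red} a current cannot change either orbit. Theorems~\ref{thm:global} and~\ref{thm:stab} show that this loss of freedom does not prevent control: on the product of the two orbits the system is exactly controllable, and equilibria with nondegenerate magnetic zeros are stabilized in finite time.

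The two approaches also make opposite use of second variations. Energy shaping looks for a function whose second variation is definite. Proposition~\ref{prop:cone} says that, when the zeros are nondegenerate, no nonzero linear functional which is critical at $\alpha$ on $\OO(\alpha)$ has a semidefinite second variation there. This is why Theorem~\ref{thm:stab} needs no Casimir function and no condition on $u_e$.

Energy shaping retains advantages of its own. It gives an explicit, time independent law and a Lyapunov function. The law \eqref{e:fb} is sampled, oscillates in time, depends on $k$ and is obtained from a fixed point equation. In Theorem~\ref{thm:stab}, smallness refers to the displacement $d$, which may be a stronger requirement than closeness of the fields.

Finally, the channel flow of \cite{H23} is not covered, because the channel has walls. At a wall to which all the fields $b_j$ are tangent, the symbol $\sum_j\langle b_j,\xi\rangle^2$ in Lemma~\ref{lem:complete} vanishes in the normal direction, and a different argument would be needed. It also remains open which equilibria beyond those of Theorem~\ref{thm:full} can be stabilized in the full phase space.

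\end{document}
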